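# Worst-Case Cost of Linear Policies under Bounded Adversarial Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online learning methods control a linear system under bounded adversarial disturbances almost as well as the best linear policy in hindsight. However, the minimax policy for such disturbances is nonlinear in general, so these guarantees leave open how far the learner is from optimal. In this paper, we determine the largest ratio between the worst-case quadratic cost of the best linear policy and that of the best causal policy. For every symmetric convex disturbance set, it equals the squared Gaussian cotype 2 constant of the dual norm. In particular, it is exactly $\pi/2$ for balls, boxes and zonotopes of any dimension. The upper bound extends to the time-invariant disturbance-action policies used in online control. The matching lower bound combines linearity testing with selective prediction.

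## I. Introduction

Nonstochastic control treats the control of a linear system as an online learning problem. An adversary selects each disturbance from a bounded set, and the learner aims at small regret against a class of linear policies [1]. Sublinear regret is achievable even for unknown dynamics [2], and polylogarithmic regret for known quadratic costs [3]. The value of these results depends on the approximation error of the comparator class: how much better can a nonlinear policy be?

Linear policies are optimal for Gaussian noise, for the energy gain [4] and for Wasserstein neighborhoods of Gaussian noise [5]. Disturbances which are bounded at every time step behave differently. Affine policies remain optimal for scalar systems [6], but nonlinear controllers can achieve a smaller peak-to-peak gain [7]. In two-stage robust linear programs, the loss of affine rules grows with the dimension [8].

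For quadratic costs, we are aware of two kinds of guarantees. First, the usual comparator class approximately attains the optimal competitive ratio against the clairvoyant controller [9]. This ratio depends on the system and can be arbitrarily large. Second, semidefinite relaxations in the style of [10] approximate the best *linear* rule within a factor $\pi/2$, in regret-optimal control [11] and in worst-case estimation [12]. These results make no such comparison with nonlinear rules. To our knowledge, it has been open whether the loss of linear policies is bounded independently of the system and the horizon.

This paper gives an exact formula for the largest possible loss, for every symmetric convex disturbance set. The upper bound passes through a least favorable Gaussian process, which is rounded to a bounded one. Most of the work lies in the lower bound, because the adversary knows when each input is chosen and can change its behavior immediately afterwards. We construct systems in which this freedom gives it no advantage over the rounded Gaussian process.

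**Notation:** The $\ell_p$ norm is $|\cdot|_p$, and $|\cdot|=|\cdot|_2$. The variables $\xi_1,\xi_2,\dots$ are independent and standard normal. The symbols $\mathbb E_\alpha$ and $\mathbb E_\beta$ denote uniform averages over finite sets. On a vector space over $\mathbb F_2$, we write $\chi_z(\alpha)=(-1)^{z\cdot\alpha}$ and $\hat f(z)=\mathbb E_\alpha f(\alpha)\chi_z(\alpha)$.

## II. Preliminaries and Problem Setting

### A. Linear Quadratic Control

Consider the system and the cost
$$
x_{t+1}=A_tx_t+B_tu_t+D_tw_t,\quad x_1=0,\qquad 
J=\sum_{t=1}^T\begin{bmatrix}x_t\\u_t\end{bmatrix}^{\!\top} Q_t\begin{bmatrix}x_t\\u_t\end{bmatrix} \tag{1}
$$
with $Q_t\succeq0$ and disturbances $w_t\in W\subset\mathbb R^d$. After stacking all disturbances and inputs, the cost takes the form
$$
J=|Fw+Gu|^2 \tag{2}
$$
for some matrices $F,G$.

A *policy* specifies each $u_t$ as a bounded Borel function of $w_1,\dots,w_{t-1}$. If every $D_t$ is injective, this is the information contained in the state history. A policy is *linear* if $u=Kw$ with a strictly block lower triangular matrix $K$. We define
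$$
J^*=\inf_{\text{policies}}\ \sup_{w\in W^T}J,\qquad 
J_{\rm lin}=\inf_{\text{linear policies}}\ \sup_{w\in W^T}J .
$$

### B. Problem Setting

**Assumption 1.** The set $W$ is compact and convex, has nonempty interior, and satisfies $W=-W$.

We seek the *price of linearity* $\rho(W)$. It is the smallest constant such that $J_{\rm lin}\le\rho(W)J^*$ for all problems (1), with any horizon and any state and input dimension.

*Remark 1.* An offset does not improve a linear policy. By symmetry, $Kw+k$ and $Kw-k$ have the same worst-case cost, and (2) is convex in $u$.

The answer involves the norm $h(y)=\max_{w\in W}\langle w,y\rangle$ and the number
$$
\kappa(W)=\sup\ \frac{\sum_{i=1}^m h(y_i)^2}{\big(\mathbb E\,h(\sum_{i=1}^m\xi_iy_i)\big)^2}, \tag{3}
$$
where the supremum runs over all $m$ and all nonzero $y_1,\dots,y_m\in\mathbb R^d$. This is the squared Gaussian cotype 2 constant of $h$ [13], normalized with the first moment. It is finite by Proposition 1 below. We abbreviate it by $\kappa$.

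### C. Application scenarios

**Online control:** The standard comparators for a time-invariant system are the disturbance-action policies [1]
$$
u_t=K_0x_t+\sum_{i=1}^{H}M_iw_{t-i}, \tag{4}
$$
where $K_0$ is a fixed stabilizing gain. Suppose that a learner has regret $o(T)$ against this class and that $W$ is a ball. By Corollary 1 and Proposition 1, its worst-case average cost is at most $\pi/2$ times the minimax value over all policies, plus $\varepsilon$. This holds once the memory and the coefficient bound of the class are large enough.

**Regret-optimal control:** The excess of (2) over the clairvoyant optimum is $|P_GFw+Gu|^2$, where $P_G$ projects onto the range of $G$. Theorem 1 holds for arbitrary $F,G$, and the clairvoyant cost is zero in the problems built for Theorem 2. Hence the price of linearity for this criterion is also $\kappa(W)$.

## III. Price of linearity

We begin with the upper bound. Let $\mathcal C=\operatorname{conv}\{ww^\top:w\in W\}$. Let $\mathcal V$ be the compact convex set of positive semidefinite $dT\times dT$ matrices whose diagonal blocks $V_{tt}$ lie in $\mathcal C$. Define
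$$
J_{\rm gp}=\inf_K\ \max_{V\in\mathcal V}\ \operatorname{Tr}\big((F+GK)V(F+GK)^\top\big). \tag{5}
$$
The trace is the mean cost of the policy $K$ under a centered Gaussian process with covariance $V$.

Maximizing the error of a linear rule over a set of covariances is a known technique in robust filtering [14] and in Gaussian process regression [15]. The next lemma is a dual form of the comparison between 2-summing and Gaussian norms under cotype 2 [13]. The projection in Lemma 2 goes back to Rietz [16].

**Lemma 1.** *Let $V\in\mathcal C$ and $g\sim\mathcal N(0,V)$. There is a Borel map $\psi\colon\mathbb R^d\to W$ with $\mathbb E[\psi(g)g^\top]=\kappa^{-1/2}V$.*

*Proof.* The $W$-valued Borel maps form a closed, bounded and convex subset of $L^2(\mathcal N(0,V);\mathbb R^d)$, which is therefore weakly compact. Its image $\mathcal Z$ under $\psi\mapsto\mathbb E[\psi(g)g^\top]$ is compact and convex. The support function of $\mathcal Z$ at a matrix $M$ is
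$$
\sup_\psi\ \mathbb E\langle\psi(g),Mg\rangle=\mathbb E\,h(Mg).
$$
Write $V=\sum_ip_iw_iw_i^\top$ with probabilities $p_i$ and points $w_i\in W$, and put $y_i=\sqrt{p_i}\,Mw_i$. Then $Mg$ has the law of $\sum_i\xi_iy_i$. By Cauchy–Schwarz and (3),
$$
\operatorname{Tr}(M^\top V)=\sum_i\sqrt{p_i}\,\langle w_i,y_i\rangle\le\Big(\sum_ih(y_i)^2\Big)^{1/2}\le\sqrt\kappa\;\mathbb E\,h(Mg).
$$
Thus no hyperplane strictly separates $\kappa^{-1/2}V$ from $\mathcal Z$. ∎

**Lemma 2.** *Let $g$ be a centered Gaussian vector, and let $P$ be the orthogonal projection in $L^2$ onto the span of its coordinates. If $X\in L^2$ is a function of a subvector $g_S$, then $PX$ is a linear function of $g_S$.*

*Proof.* A linear function of $g$ which is orthogonal to $g_S$ is centered and independent of $g_S$. It is therefore orthogonal to $X$. ∎

**Theorem 1.** *Under Assumption 1, every cost of the form (2) satisfies*
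$$
J_{\rm lin}\le J_{\rm gp}\le\kappa(W)\,J^*.
$$

*Proof.* The first inequality holds because $ww^\top\in\mathcal V$ for all $w\in W^T$.

The objective in (5) is continuous, convex in $K$ and linear in $V$, and $\mathcal V$ is compact and convex. By the minimax theorem [17], the infimum and the maximum can be exchanged. It suffices to show that, for each $V\in\mathcal V$ and each policy, some $K$ makes the trace at most $\kappa$ times the worst-case cost of that policy.

Draw $g=(g_1,\dots,g_T)\sim\mathcal N(0,V)$. Run the policy on $w_t=\psi_t(g_t)\in W$, where $\psi_t$ is the map of Lemma 1 for $V_{tt}$. The vector $w_t-\kappa^{-1/2}g_t$ is a function of $g_t$ and is orthogonal to $g_t$. Lemma 2 gives $Pw=\kappa^{-1/2}g$, with $P$ applied to each coordinate.

The input $u_t$ is a function of $g_1,\dots,g_{t-1}$. By Lemma 2 again, $Pu=\kappa^{-1/2}Kg$ for some strictly block lower triangular $K$. Consequently, the worst-case cost of the policy is at least
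$$
\mathbb E|Fw+Gu|^2\ \ge\ \mathbb E|P(Fw+Gu)|^2=\kappa^{-1}\operatorname{Tr}\big((F+GK)V(F+GK)^\top\big).\qquad∎
$$

*Remark 2.* For the Euclidean unit ball, $\mathcal C=\{V\succeq0:\operatorname{Tr}V\le1\}$. By duality, (5) is then the semidefinite program
$$
\inf_{K,b}\ \sum_tb_t\quad\text{s.t.}\quad\begin{bmatrix}\operatorname{diag}(b_1I,\dots,b_TI)&(F+GK)^\top\\F+GK&I\end{bmatrix}\succeq0 .
$$
This is the type of relaxation used in [11]. Theorem 1 shows that its factor $\pi/2$ holds against all nonlinear policies as well.

### A. Time-invariant policies

Theorem 1 yields a time-varying policy. For time-invariant problems, it can be replaced by a policy of the form (4).

**Assumption 2.** The matrices $A,B,D,Q$ do not depend on $t$, the matrix $Q$ is positive definite, and $A+BK_0$ has spectral radius below one.

We write $J^*(T)$ and $J_{\rm lin}(T)$ to display the horizon, and set $j^*=\liminf_TJ^*(T)/T$. This number is finite, as the policy $u_t=K_0x_t$ shows.

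**Corollary 1.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is a policy (4) with*
$$
\limsup_{T\to\infty}\ \frac1T\sup_{w\in W^T}J\ \le\ \kappa(W)\,j^*+\varepsilon .
$$

*Proof.* Taking $u_t-K_0x_t$ as the new input preserves both policy classes and the positive definiteness of the cost. So let $K_0=0$.

Fix $\delta\in(0,1)$. By Theorem 1, there are arbitrarily large $H$ for which some linear policy of horizon $H$ has worst-case cost at most $\bar J=\kappa(j^*+\delta)H$. Set $w_t=0$ outside $1\le t\le T$. For each integer $r$, simulate this policy on the steps $r+1,\dots,r+H$ from the zero state, and denote the result by $x^{(r)}_t,u^{(r)}_t$. Define
$$
u_t=\frac1H\sum_{r=t-H}^{t-1}u_t^{(r)},\qquad\bar x_t=\frac1H\sum_{r=t-H}^{t-1}x_t^{(r)} .
$$
This input has the form (4). The difference $e_t=x_t-\bar x_t$ satisfies
$$
e_1=0,\qquad e_{t+1}=Ae_t+H^{-1}x_{t+1}^{(t-H)} .
$$
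Since $Q\succ0$ and $\bar J=O(H)$, all simulated states and inputs are $O(\sqrt H)$, including the state after the last simulated step. Stability of $A$ gives $|e_t|=O(H^{-1/2})$ uniformly in $t$.

By convexity, the total cost evaluated at $(\bar x_t,u_t)$ is at most $(T+H)\bar J/H$. The triangle inequality yields
$$
\sqrt J\le\sqrt{(T+H)\,\kappa\,(j^*+\delta)}+O\big(\sqrt{T/H}\big).
$$
Choose $\delta$ small and then $H$ large. ∎

### B. Matching lower bound

We construct a problem in which the controller must predict linear statistics of future disturbances. The statistics are indexed by the points of $\mathbb F_2^n$. The adversary can make them equal to the values of a random character $\chi_z$. These values are mutually orthogonal, so linear prediction fails.

A nonlinear controller instead tracks the characters which have a large coefficient. The adversary may switch between characters, but cannot do so on many time scales at once. What remains after removing these characters obeys a central limit theorem, and its energy is at most about $1/\kappa$.

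The contrast between one large coefficient and many small ones is familiar from dictatorship tests [18], [19]. We also use the Fourier analysis of linearity tests [20] and the multiscale argument of selective prediction [21], [22].

Fix nonzero $y_1,\dots,y_m$. Let $Y$ take each of the values $\pm y_i/h(y_i)$ with probability proportional to $h(y_i)^2$. Let $\Gamma$ be a centered Gaussian vector with the covariance of $Y$, and put $\gamma=\mathbb E\,h(\Gamma)$. Then $\gamma^{-2}$ equals the quotient in (3). For each value $y$ of $Y$, choose $\omega(y)\in W$ with $\langle\omega(y),y\rangle=h(y)=1$. In this subsection, $C$ denotes constants which depend only on $W$ and the law of $Y$.

**Lemma 3.** *For independent copies $Y_j$ of $Y$ and any real vector $a$,*
$$
\mathbb E\,h\Big(\sum_ja_jY_j\Big)\le\gamma|a|_2+C|a|_4 .
$$
*In particular, the left side is at most $C|a|_2$.*

*Proof.* Let $a\ne0$, and let $h_\sigma$ be the convolution of $h$ with $\mathcal N(0,\sigma^2I)$. Since $h$ is Lipschitz, $|h_\sigma-h|\le C\sigma$, and the fourth derivatives of $h_\sigma$ are bounded by $C\sigma^{-3}$.

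The moments of $Y$ and $\Gamma$ agree up to order three. Following Lindeberg, replace the $Y_j$ one at a time by independent copies of $\Gamma$. By Taylor's theorem, the expectation of $h_\sigma$ changes by at most $C\sigma^{-3}|a|_4^4$ in total. The final sum has the law of $|a|_2\Gamma$. Take $\sigma=|a|_4$. ∎

Time is divided into stages $s=1,\dots,N$ with $N=2^R$. Let $\mathcal I$ be the set of dyadic intervals of stages with lengths $1,2,\dots,2^{R-1}$, and let $L=|\mathcal I|$. Each stage lies in exactly $R$ of these intervals, so the weights $p_I=|I|/(RN)$ sum to one.

For a sequence $(v_s)$, we denote its average over $I$ by $\bar v_I$. The interval of equal length directly before $I$ is $I^-$. We set $\bar v_{I^-}=0$ if $I$ starts at stage 1.

**Lemma 4.** *Any vectors $v_1,\dots,v_N$ in a Euclidean space satisfy*
$$
\sum_{I\in\mathcal I}p_I|\bar v_I-\bar v_{I^-}|^2\le\frac{32}R\max_s|v_s|^2 .
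$$

*Proof.* For $0\le k\le R$, let $E_k$ and $\Delta_k$ be the means of $|\bar v_I|^2$ and $|\bar v_I-\bar v_{I^-}|^2$ over the dyadic intervals of length $2^k$. Note that $\Delta_R=E_R$.

Let $k<R$, and denote the parent of $I$ by $U$. The mean of $|\bar v_I-\bar v_U|^2$ is $\delta_k=E_k-E_{k+1}$, both over the left children and over the right children. For a right child, $\bar v_I-\bar v_{I^-}=2(\bar v_I-\bar v_U)$. For a left child, Cauchy–Schwarz gives
$$
|\bar v_I-\bar v_{I^-}|^2\le\tfrac32|\bar v_U-\bar v_{U^-}|^2+6|\bar v_I-\bar v_U|^2+6|\bar v_{I^-}-\bar v_{U^-}|^2 .
$$
Hence $\Delta_k\le8\delta_k+\frac34\Delta_{k+1}$. Summation gives $\sum_{k<R}\Delta_k\le32(E_0-E_R)+3E_R\le32E_0$. The left side of the claim equals $R^{-1}\sum_{k<R}\Delta_k$. ∎

Let $\mathbb A=\mathbb F_2^n$, $\mathbb B=\mathbb F_2^\ell$ and $q=2^\ell$, with $\ell\ge2$. Let $\varphi\colon\mathbb B\to\mathbb A$ be a uniformly random affine map. A coloring $\tau\colon\mathbb A\to\mathcal I$ assigns an interval to each point. It defines the weights
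$$
\lambda_I(\alpha)=L\,\mathbf 1[\tau(\alpha)=I],\qquad\nu_s=\frac1R\sum_{I\ni s}\lambda_I,\qquad\mu_s(\varphi)=\prod_{\beta\in\mathbb B}\nu_s(\varphi(\beta)).
$$
Thus $\nu_s(\alpha)=L/R$ if $s\in\tau(\alpha)$, and $\nu_s(\alpha)=0$ otherwise. For functions on $\mathbb A$, we use the products $\langle f,f'\rangle_I=\mathbb E_\alpha\lambda_Iff'$ and $\langle f,f'\rangle_s=\mathbb E_\alpha\nu_sff'$, with seminorms $\|\cdot\|_I$ and $\|\cdot\|_s$.

In Lemmas 5 to 8 and Theorem 2, the symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with $R$ and $\ell$ fixed, and $n$ is taken sufficiently large. All error terms are uniform in the disturbances.

**Lemma 5.** *There are colorings $\tau$, one for each $n$, with the following properties.*

*(a) Uniformly in $I$ and $z$, we have $\hat\lambda_I(z)=\mathbf 1[z=0]+o(1)$.*

*(b) Uniformly in $s$, in the affine subspace $Z\subseteq\mathbb B$ and in the injective affine map $\varphi_0\colon Z\to\mathbb A$,*
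$$
\mathbb E\Big[\prod_{\beta\notin Z}\nu_s(\varphi(\beta))\ \Big|\ \varphi|_Z=\varphi_0\Big]=1+o(1).
$$

*Proof.* Choose the colors independently and uniformly, so that $\lambda_I(\alpha)$ and $\nu_s(\alpha)$ have mean one.

Given $\varphi|_Z=\varphi_0$, each $\varphi(\beta)$ with $\beta\notin Z$ is uniform on $\mathbb A$. For $\beta\ne\beta'$, the difference $\varphi(\beta)-\varphi(\beta')$ is nonzero if $\beta-\beta'$ is parallel to $Z$, and uniform otherwise. Hence $\varphi$ is injective with conditional probability $1-O(2^{-n})$. It follows that the means over $\tau$ of the quantities in (a) and (b) are $\mathbf 1[z=0]$ and $1+O(2^{-n})$.

Changing one color changes each quantity by $O(2^{-n})$. By the bounded differences inequality [23], a deviation of $2^{-n/3}$ from the mean has probability $\exp(-\Omega(2^{n/3}))$. There are only $2^{O(n)}$ quantities, so a union bound applies. ∎

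Fix such a coloring. The restriction $\varphi|_Z$ fails to be injective with probability $O(2^{-n})$, and all weights are $O(1)$. Therefore (b) implies
$$
\mathbb E\big[\mu_s(\varphi)\Psi(\varphi|_Z)\big]=\mathbb E\Big[\Psi(\varphi|_Z)\prod_{\beta\in Z}\nu_s(\varphi(\beta))\Big]+o(1)\,\|\Psi\|_\infty \tag{6}
$$
for every function $\Psi$. Together with (a), this gives $\mathbb E\mu_s=1+o(1)$.

**The control problem:** Let $\mathbf Y=(Y_j)_{j\in\mathbb B}$ consist of independent copies of $Y$, independent of $\varphi$, and put $Y^\beta=\sum_j(-1)^{j\cdot\beta}Y_j$. Stage $s$ has one time step for each possible value of $(\varphi,\mathbf Y)$ with $\mu_s(\varphi)>0$, in any fixed order. We denote the disturbance at this step by $w_s(\varphi,\mathbf Y)$, and set it to zero if $\mu_s(\varphi)=0$. Expectations over $(\varphi,\mathbf Y)$ are thus fixed weighted sums over time steps.

For $s\in\tau(\alpha)$, define
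$$
\theta_s(\alpha)=\mathbb E_\beta\,\mathbb E\Big[\langle w_s(\varphi,\mathbf Y),Y^\beta\rangle\prod_{\beta'\ne\beta}\nu_s(\varphi(\beta'))\ \Big|\ \varphi(\beta)=\alpha\Big], \tag{7}
$$
and set $\theta_s(\alpha)=0$ otherwise. This is a linear function of the disturbances of stage $s$. For each $\alpha\in\mathbb A$, the controller chooses a number $u(\alpha)$ from the disturbances of the stages before the interval $\tau(\alpha)$. It pays
$$
J=\sum_{I\in\mathcal I}p_I\|u-\bar\theta_I\|_I^2 . \tag{8}
$$

This problem has the form (1). The state is a shift register which stores all past disturbances and inputs. The input lies in $\mathbb R^{\mathbb A}$, and $u(\alpha)$ is its coordinate $\alpha$ at the first step of $\tau(\alpha)$. The cost (8) is charged at one additional final step. The dynamics are time-invariant, $A$ is nilpotent and $D$ is injective.

**Lemma 6.** *The problem (8) satisfies $J_{\rm lin}\ge1-o(1)$.*

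*Proof.* Draw $z$ uniformly from $\mathbb A$ and use the disturbances
$$
w_s(\varphi,\mathbf Y)=\sum_{j\in\mathbb B}\widehat{\chi_z\circ\varphi}\,(j)\;\omega(Y_j). \tag{9}
$$
Up to sign, $\chi_z\circ\varphi$ is a character of $\mathbb B$. So (9) equals $\pm\omega(Y_j)$ for a single $j$, and it lies in $W$.

Since $\mathbb E\langle\omega(Y_j),Y_k\rangle=\mathbf 1[j=k]$, Fourier inversion gives $\mathbb E_{\mathbf Y}\langle w_s,Y^\beta\rangle=\chi_z(\varphi(\beta))$. By (7) and Lemma 5(b),
$$
\bar\theta_{\tau(\alpha)}(\alpha)=(1+o(1))\,\chi_z(\alpha),
$$
where the factor does not depend on $z$.

The disturbances (9) of stage $s$ are fixed linear combinations of the values $\chi_z(\alpha')$ with $s\in\tau(\alpha')$. Under a linear policy, $u(\alpha)$ is therefore a linear combination of values $\chi_z(\alpha')$ with $\alpha'\ne\alpha$. As functions of $z$, these are orthogonal to $\chi_z(\alpha)$. The expected cost is at least $(1-o(1))\sum_Ip_I\hat\lambda_I(0)=1-o(1)$. ∎

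The next two lemmas hold for arbitrary disturbances in $W$.

**Lemma 7.** *Let $f\colon\mathbb A\to\mathbb R$ satisfy $\|f\|_\infty=O(1)$, and put $\eta=\max_z|\langle f,\chi_z\rangle_s|$. Then*
$$
\langle\theta_s,f\rangle_s\le C\|f\|_s+o(1), \tag{10}
$$
$$
\langle\theta_s,f\rangle_s\le\gamma\|f\|_s+C\Big(\frac{\|f\|_s^4}q+\frac{\|f\|_\infty^2\|f\|_s^2}{q^2}+L\eta^2\|f\|_s^2\Big)^{1/4}+o(1). \tag{11}
$$

*Proof.* Put $a=\widehat{f\circ\varphi}\in\mathbb R^{\mathbb B}$. Each $\varphi(\beta)$ is uniform, and $\mathbb E_\beta f(\varphi(\beta))Y^\beta=\sum_ja_jY_j$. Thus (7) and Lemma 3 give
$$
\langle\theta_s,f\rangle_s=\mathbb E\Big[\mu_s\Big\langle w_s,\sum_ja_jY_j\Big\rangle\Big]\le\mathbb E\big[\mu_s(\gamma|a|_2+C|a|_4)\big]. \tag{12}
$$
Parseval's identity and (6), with $Z$ a point, yield $\mathbb E\mu_s|a|_2^2=\|f\|_s^2+o(1)$. By Cauchy–Schwarz, $\mathbb E\mu_s|a|_2\le\|f\|_s+o(1)$. Since $|a|_4\le|a|_2$, this proves (10).

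For (11), we use the identity
$$
|a|_4^4=q^{-3}\sum_{\beta_1+\beta_2+\beta_3+\beta_4=0}\ \prod_{i=1}^4f(\varphi(\beta_i)).
$$
Each quadruple in this sum consists of two equal pairs or of four distinct points.

The first kind contributes at most $3q^{-3}\big(\sum_\beta f(\varphi(\beta))^2\big)^2$. Two distinct points form an affine line, and their images are independent and uniform. By (6), the $\mu_s$-weighted mean of this contribution is at most
$$
3q^{-1}\|f\|_s^4+3q^{-2}\|f\|_\infty^2\|f\|_s^2+o(1).
$$

There are at most $q^3$ quadruples of the second kind, and each forms an affine plane. Three of the four images are independent and uniform, and the fourth is their sum. By (6), the $\mu_s$-weighted mean of each such product equals, up to $o(1)$,
$$
\sum_z\widehat{\nu_sf}(z)^4\le\eta^2\,\mathbb E_\alpha(\nu_sf)^2\le L\eta^2\|f\|_s^2 .
$$
Inserting these bounds into (12), with Hölder's inequality and $\mathbb E\mu_s=1+o(1)$, proves (11). ∎

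We now split $\theta_s$ into its large Fourier coefficients and a remainder. For $v\in\mathbb R^{\mathbb A}$, write $\check v=\sum_zv(z)\chi_z$. Define
$$
v_s(z)=\langle\theta_s,\chi_z\rangle_s\;\mathbf 1\big[\,|\langle\theta_s,\chi_z\rangle_s|>q^{-1/2}\big],\qquad f_s=\theta_s-\check v_s .
$$

**Lemma 8.** *For every stage, $|v_s|\le C$ and $\|f_s\|_s^2\le\gamma^2+C(L/q)^{1/4}+o(1)$.*

*Proof.* By Lemma 5(a), every $v$ with $|v|_1=O(1)$ satisfies
$$
\langle\check v,\chi_z\rangle_I=v(z)+o(1),\qquad\|\check v\|_I^2=|v|^2+o(1), \tag{13}
$$
uniformly in $z$. Averaging over $I\ni s$ gives the same statements with $s$ in place of $I$.

Lemma 3 gives $\mathbb E\,h(Y^\beta)\le C\sqrt q$. Hence $\|\theta_s\|_\infty\le C\sqrt q$ by (7) and Lemma 5(b). Taking $f=\theta_s$ in (10) yields $\|\theta_s\|_s\le C$.

By Parseval's identity, $|v_s|^2\le\mathbb E_\alpha(\nu_s\theta_s)^2\le CL$. The threshold ensures $|v_s|_1\le\sqrt q\,|v_s|^2$, so (13) applies to $v_s$. As $\langle\theta_s,\check v_s\rangle_s=|v_s|^2$, we obtain
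$$
\langle f_s,\check v_s\rangle_s=o(1),\qquad\|f_s\|_s^2+|v_s|^2=\|\theta_s\|_s^2+o(1)\le C .
$$
This proves $|v_s|\le C$. It follows that $|v_s|_1\le C\sqrt q$ and $\|f_s\|_\infty\le C\sqrt q$. Moreover, (13) gives $|\langle f_s,\chi_z\rangle_s|\le q^{-1/2}+o(1)$ for all $z$. Now (11) yields
$$
\|f_s\|_s^2=\langle\theta_s,f_s\rangle_s+o(1)\le\gamma\|f_s\|_s+C(L/q)^{1/4}+o(1).
$$
The claim follows from $\gamma\|f_s\|_s\le(\gamma^2+\|f_s\|_s^2)/2$. ∎

**Theorem 2.** *Under Assumption 1,*
$$
\rho(W)=\kappa(W).
$$
*This value is approached by problems with stable time-invariant dynamics and injective $D$.*

*Proof.* Theorem 1 gives $\rho(W)\le\kappa(W)$. For the converse, apply to (8) the policy
$$
u(\alpha)=\sum_z\bar v_{I^-}(z)\chi_z(\alpha),\qquad I=\tau(\alpha). \tag{14}
$$
It is bounded and Borel, and it uses only stages before $I$. On the points of color $I$,
$$
\bar\theta_I-u=\bar f_I+\check b_I,\qquad b_I=\bar v_I-\bar v_{I^-}.
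$$
For the first term, Jensen's inequality and Lemma 8 give
$$
\sum_Ip_I\|\bar f_I\|_I^2\le\frac1{RN}\sum_I\sum_{s\in I}\|f_s\|_I^2=\frac1N\sum_s\|f_s\|_s^2\le\gamma^2+C(L/q)^{1/4}+o(1).
$$
For the second term, (13) and Lemmas 4 and 8 give $\sum_Ip_I\|\check b_I\|_I^2\le C/R+o(1)$. By the triangle inequality,
$$
\sqrt{J^*}\le\big(\gamma^2+C(L/q)^{1/4}\big)^{1/2}+CR^{-1/2}+o(1).
$$

Given $\varepsilon>0$, choose $R$ large, which fixes $L$. Then choose $q$ large, and finally $n$. We obtain $J^*\le\gamma^2+\varepsilon$, while $J_{\rm lin}\ge1-\varepsilon$ by Lemma 6. Hence $\rho(W)\ge\gamma^{-2}$. The supremum of $\gamma^{-2}$ over $y_1,\dots,y_m$ is $\kappa(W)$. ∎

The cost in this construction varies with time. For boxes of growing dimension, it can be made time-invariant, so the factor $\pi/2$ in Corollary 1 is sharp over this family.

**Corollary 2.** *For every $\varepsilon>0$, there are a dimension $d$ and a problem with $W=[-1,1]^d$ which satisfies Assumption 2 and*
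$$
\liminf_TJ_{\rm lin}(T)/T\ge1-\varepsilon,\qquad\limsup_TJ^*(T)/T\le2/\pi+\varepsilon .
$$

*Proof.* Take the problem (8) for the set $[-1,1]$ and $Y=\pm1$, so that $\gamma^2=2/\pi$. Use accuracy $\varepsilon/2$, and let $d$ be the horizon. Start a new copy of this problem at every time $r$. Its $i$-th disturbance is coordinate $i$ of $w_{r+i}$, its $i$-th input is block $i$ of $u_{r+i}$, and its cost is charged at time $r+d$. A shift register realizes this with constant matrices. Running (14) in each copy gives a long-run average cost of at most $2/\pi+\varepsilon/2$.

Against a linear policy, feed the copies independent versions of (9), each multiplied by an independent random sign. The part of a copy's error which is due to the other copies is uncorrelated with its own part. By the proof of Lemma 6, each complete copy costs at least $1-\varepsilon/2$ in expectation.

Finally, add $\delta I$ to $Q$. No cost decreases, and the average cost of the bounded policy above grows by $O(\delta)$. Choose $\delta$ small. ∎

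*Remark 3.* Under partial observation, no constant bound exists even for $W=[-1,1]$. This is the classical gap between linear and Gelfand widths. Let the rows of $U$ form a $1/2$-net of the unit sphere in $\mathbb R^k$, so that $|\theta|\le2|U\theta|_\infty$. Suppose that the controller sees only the component of $w$ orthogonal to the range of $U$, and pays $|u-U^+w|^2$, with $U^+$ the pseudoinverse.

The choice $u=U^+w'$, where $w'$ is the shortest vector in the cube consistent with the observation, costs at most 16. A linear rule has error $\Lambda w$ with $\Lambda U=I$. For $w=\operatorname{sign}(U\xi)$, we have $\mathbb E\langle\Lambda w,\xi\rangle=k\sqrt{2/\pi}$, so its worst-case cost is at least $2k/\pi$.

### C. Common disturbance sets

It remains to evaluate (3). The following values are standard in Banach space theory, see [13]. We include short proofs for our normalization.

**Table I.** Price of linearity for sets in $\mathbb R^d$.

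| Disturbance set $W$ | $\rho(W)=\kappa(W)$ |
|---|---|
| Ellipsoid, box, zonotope, $\ell_p$ ball with $p\ge2$ | $\pi/2$ |
| $\ell_p$ ball with $1<p<2$ | between $(1-\frac1p)\,d^{2/p-1}$ and $\frac\pi2\,d^{2/p-1}$ |
| $\ell_1$ ball | $\Theta(d/\log(d+1))$ |
| Any set satisfying Assumption 1 | between $\pi/2$ and $\pi d/2$ |

**Proposition 1.** *The constant $\kappa(W)$ obeys the values and bounds of Table I.*

*Proof.* Taking $m=1$ in (3) gives $\kappa\ge\pi/2$ for every $W$.

**Zonoids:** All sets in the first row have $h(y)=\int|\langle y,z\rangle|\,d\zeta(z)$ for some measure $\zeta$. The measure is discrete for zonotopes and Gaussian for ellipsoids. For $\ell_p$ balls with $2<p<\infty$, it is a product of symmetric stable laws of index $p/(p-1)$. Minkowski's integral inequality gives
$$
\mathbb E\,h\Big(\sum_i\xi_iy_i\Big)=\sqrt{\tfrac2\pi}\int\Big(\sum_i\langle y_i,z\rangle^2\Big)^{1/2}d\zeta(z)\ge\sqrt{\tfrac2\pi}\Big(\sum_ih(y_i)^2\Big)^{1/2}.
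$$

**General sets:** If $W'\subseteq W\subseteq cW'$ for an ellipsoid $W'$, then (3) gives $\kappa(W)\le c^2\pi/2$. By John's theorem, $c=\sqrt d$ is always possible.

**$\ell_p$ balls with $1<p<2$:** The upper bound follows with $c=d^{1/p-1/2}$. For the lower bound, insert the standard basis into (3). With $r=p/(p-1)$, we have $(\mathbb E|\xi|_r)^2\le r\,d^{2/r}$.

**$\ell_1$ ball:** Here $h=|\cdot|_\infty$, and the standard basis gives $\kappa\ge d/(2\log 2d)$. For the upper bound, let $k(i)$ be a coordinate where $y_i$ has largest modulus. Put $\sigma_k^2=\sum_{i:k(i)=k}h(y_i)^2$ and $S=\mathbb E\,h(\sum_i\xi_iy_i)$.

For any signs $\epsilon_k$, the vector with coordinates $\epsilon_k\sum_i\epsilon_{k(i)}\xi_iy_{i,k}$ has mean norm $S$. Averaging over the signs and applying Jensen's inequality gives $S\ge\mathbb E\max_k\sigma_k|\xi_k|$. If the $\sigma_k$ are sorted in decreasing order, this implies $\sigma_k^2=O(S^2/\log(k+1))$. Summing over $k\le d$ completes the proof. ∎

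## IV. Numerical example

The systems of Theorem 2 are very large. A strict gap already occurs in a small problem which can be solved by hand. Let $W=[-1,1]$. The controller observes $w_1,w_2,w_3$ and chooses a scalar $u$ before $w_4$. With $\sigma=w_1+w_2+w_3$, it pays
$$
J=2(u-w_4)^2+(\sigma+2w_4)^2+2\sum_{1\le i<j\le3}(w_i-w_j)^2 .
$$
We compare the majority policy $u=(\sigma-w_1w_2w_3)/2$ with the linear policy $u=\sigma/2$. Under either policy, $J$ is convex in each $w_i$ separately, so its maximum is attained at a vertex. Table II lists all vertices up to symmetry.

**Table II.** Cost at the vertices.

| $(\sigma,w_4)$ | $(3,1)$ | $(3,-1)$ | $(1,1)$ | $(1,-1)$ |
|---|---|---|---|---|
| Majority | 25 | 9 | 25 | 25 |
| Linear | 25.5 | 13.5 | 25.5 | 21.5 |

The sequence $(1,1,1,1)$ costs at least 25 under every policy, so $J^*=25$. By averaging over permutations, a best linear policy has the form $u=k\sigma$. Its costs at $(3,1)$ and $(1,1)$ are $25+2(3k-1)^2$ and $25+2(k-1)^2$, and their maximum is smallest at $k=1/2$. Thus $J_{\rm lin}=25.5$.

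## Conclusion

For quadratic costs and observed past disturbances, the price of linearity is the squared Gaussian cotype 2 constant of the norm dual to the disturbance set. It equals $\pi/2$ for balls, boxes and zonotopes, and it grows almost linearly with the dimension for the $\ell_1$ ball. For the first group of sets, sublinear regret against a sufficiently large class of disturbance-action policies implies a worst-case average cost of at most $\pi/2$ times the minimax value, up to an arbitrarily small additive term. This guarantee compares worst-case values, not costs on individual disturbance sequences. The exact price for a fixed state dimension remains open.

## References

[1] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh, "Online control with adversarial disturbances," *ICML*, 2019.

[2] E. Hazan, S. Kakade, and K. Singh, "The nonstochastic control problem," *ALT*, 2020.

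[3] D. Foster and M. Simchowitz, "Logarithmic regret for adversarial online control," *ICML*, 2020.

[4] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*. Birkhäuser, 1995.

[5] B. Taşkesen, D. Iancu, Ç. Koçyiğit, and D. Kuhn, "Distributionally robust linear quadratic control," *NeurIPS*, 2023.

[6] D. Bertsimas, D. Iancu, and P. Parrilo, "Optimality of affine policies in multistage robust optimization," *Math. Oper. Res.*, 2010.

[7] A. Stoorvogel, "Nonlinear $L_1$ optimal controllers for linear systems," *IEEE Trans. Autom. Control*, 1995.

[8] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, 2012.

[9] G. Goel, N. Agarwal, K. Singh, and E. Hazan, "Best of both worlds in online control: Competitive ratio and policy regret," *L4DC*, 2023.

[10] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, 1998.

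[11] A. Didier, J. Sieber, and M. Zeilinger, "A system level approach to regret optimal control," *IEEE Control Syst. Lett.*, 2022.

[12] J. Chen, G. Valiant, and P. Valiant, "Worst-case analysis for randomly collected data," *NeurIPS*, 2020.

[13] N. Tomczak-Jaegermann, *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, 1989.

[14] S. Verdú and H. V. Poor, "On minimax robustness: A general approach and applications," *IEEE Trans. Inf. Theory*, 1984.

[15] T. Beckers, J. Umlauft, and S. Hirche, "Mean square prediction error of misspecified Gaussian process models," *IEEE CDC*, 2018.

[16] R. Rietz, "A proof of the Grothendieck inequality," *Israel J. Math.*, 1974.

[17] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

[18] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, 2007.

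[19] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory Comput.*, 2017.

[20] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan, "Linearity testing in characteristic two," *IEEE Trans. Inf. Theory*, 1996.

[21] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, 2013.

[22] M. Qiao and G. Valiant, "A theory of selective prediction," *COLT*, 2019.

[23] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.
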